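\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\Cs}{\mathscr{C}}
\newcommand{\Lmu}{{\mathscr{L}^2(\mu)}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\vol}{vol}

\title{Optimal Density Recovery up to an Unknown Boundary\\
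with Mollified Christoffel-Darboux Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a positive density of H\"older class $\Cs^s$, for any $s>0$, can be recovered from its moments of degree at most $2d$, uniformly on its whole support. The support is a Lipschitz domain in the nonsingular part of a real algebraic variety. The rates of Bentancur, Henrion and Velasco for mollified Christoffel-Darboux (MCD) kernels concern interior points of Euclidean domains and the sphere, and are slower than $d^{-2}$ however smooth the density is.

We prove four results. (i) When the support is known, an estimator built from MCD kernels has error $O(d^{-s})$ up to the boundary, and this is optimal. (ii) When the support is unknown, it has error $O((\log d/d)^s)$ up to the boundary, and $O(d^{-s})$ outside a boundary layer of width $O(\log d/d)$. (iii) In dimension at least two, no method can improve the order of either this error or this width. Thus ignorance of the support costs exactly a factor $(\log d)^s$. (iv) On the sphere, a change of mollifier alone improves the rates $d^{-2/3}$ and $d^{-4/3}$ to $d^{-1}$ and $d^{-2}$, and no single mollifier can go beyond $d^{-2}$.
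\end{abstract}

\section{Introduction}

Consider a probability measure $\mu$ whose support is a compact subset $X$ of a real algebraic variety, and which has a positive density $f$ on $X$. The moments of $\mu$ up to degree $2d$ determine its \emph{Christoffel-Darboux (CD) kernel} of degree $d$, from which one tries to read off both $X$ and $f$; see the monograph \cite{LPP}. The rescaled diagonal of this kernel mixes $f$ with the equilibrium density of $X$, as was recently proved pointwise for all symmetric convex bodies by Huang \cite{Huang}. On the sphere the equilibrium density is constant, and Pauwels, Putinar and Lasserre \cite{PPL} recovered Lipschitz densities at any rate slower than $d^{-1/2}$.

Lasserre \cite{Lasserre} eliminated the equilibrium density by averaging the kernel over a small box. Bentancur, Henrion and Velasco \cite{BHV} developed this idea into a theory of \emph{mollified Christoffel-Darboux (MCD) kernels} on varieties. Their main quantitative results \cite[Theorems 4 and 5]{BHV} give the following errors for the recovery of $g=1/f$:
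\begin{itemize}
\item $O(d^{-2\ell/(\ell+1)})$ on fixed compact subsets of the interior of a Lipschitz domain $X\subset\R^n$, when $f$ is of class $\Cs^2$ and has Sobolev regularity of integer order $\ell>n/2$;
\item $O(d^{-2/3})$ for $\Cs^1$ densities and $O(d^{-4/3})$ for $\Cs^2$ densities on the sphere.
\end{itemize}
We know of no better rates for MCD kernels. In this paper we obtain the optimal rates, for every smoothness $s>0$, on the nonsingular part of any irreducible variety, and on all of $X$.
\begin{enumerate}
\item \emph{Known support.} A linear combination of boundedly many diagonal values of an MCD kernel recovers $g\in\Cs^s$ with error $O(d^{-s})$ uniformly on $X$ (Theorem~\ref{thm:main}). No method does better (Theorem~\ref{thm:lower-known}). For $s\le2$ and away from the boundary one diagonal value suffices. This is the estimator of \cite{BHV} with a different mollifier.
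\item \emph{Unknown support.} Without using $X$ we recover $g$ with error $O((\log d/d)^s)$ uniformly on $X$. The error is $O(d^{-s})$ at distance at least $C\log d/d$ from the boundary (Theorem~\ref{thm:main}).
\item \emph{The logarithm is necessary.} On varieties of dimension at least two we construct two measures with Lipschitz supports, $\Cs^s$ densities and identical moments up to degree $2d$. Their densities differ by at least $c(\log d/d)^s$ at a point lying at depth at least $c\log d/d$ inside both supports (Theorem~\ref{thm:lower-unknown}).
\end{enumerate}
The last two items are our main result: the minimax error of uniform density recovery on an unknown Lipschitz support has exact order $(\log d/d)^s$.

Several of the ingredients are borrowed. On the sphere the rate $d^{-s}$ is classical for linear filtered expansions \cite{DaiXu}, so what is new there is that MCD kernels attain it. The splitting into approximation and projection errors, and the support dichotomy at a fixed resolution, come from \cite{Lasserre,BHV}. Our mollifiers multiply a Jackson-type kernel by a fast decreasing, or needle, polynomial in the spirit of \cite{IT,KL}. Our extrapolation step is a form of local polynomial fitting; see \cite{BK} for its use with samples on known domains. For Fourier data with jumps, Tadmor and Tanner \cite{TT} designed mollifiers whose accuracy improves with the distance to the jump. Algebraic methods which also locate the jumps are developed in \cite{Batenkov} in one variable and in \cite{LYB} in two. To our knowledge, neither the rate $(\log d/d)^s$ for a boundary that is merely Lipschitz nor the matching lower bound has appeared before.

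Section~\ref{sec:kernels} fixes the setting and constructs the mollifiers. Section~\ref{sec:location} uses the kernel to certify that a small ball lies in $X$. Section~\ref{sec:upper} proves the upper bounds and treats the sphere, and Section~\ref{sec:lower} proves the lower bounds. The classical inequalities that we quote are stated in Appendix~\ref{sec:app}.

\section{Mollified kernels with needle mollifiers}\label{sec:kernels}

Let $\Z\subseteq\R^n$ be an irreducible real algebraic variety of dimension $m\ge1$, with $m$-dimensional Hausdorff measure $\lambda$. We write $V_d$ for the restrictions to $\Z$ of polynomials of degree at most $d$, and $\B(z,t):=\{y\in\Z:|y-z|<t\}$. Fix a compact set $\Omega\subseteq\Z$ of nonsingular points with nonempty interior in $\Z$. All supports will lie in $\Omega$.

For a nonsingular point $z$, let $\pi_z:\R^n\to\R^m$ be the orthogonal projection onto the affine tangent space at $z$, in orthonormal coordinates centered at $z$. By compactness we can fix $\rho_0\in(0,1]$ with the following properties. The set $\Omega':=\{z\in\Z:\dist(z,\Omega)\le\rho_0\}$ consists of nonsingular points. For $z\in\Omega'$, the map $\pi_z$ is a diffeomorphism from $\B(z,\rho_0)$ onto a neighborhood of $\{|u|\le\rho_0/2\}$. Its inverse $\psi_z$ satisfies $|\psi_z(u)-z|\le2|u|$, and its derivatives of each order are bounded uniformly in $z$. In particular
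\begin{equation}\label{eq:volume}
ct^m\le\lambda(\B(z,t))\le Ct^m,\qquad z\in\Omega',\quad 0<t\le\rho_0 .
\end{equation}

For $s>0$, the space $\Cs^s$ consists of the functions with bounded derivatives up to order $\lceil s\rceil-1$, those of top order being H\"older continuous with exponent $s-\lceil s\rceil+1\in(0,1]$. For integer $s$ it contains the functions with $s$ bounded continuous derivatives. The \emph{depth} of $z\in\Z$ in a set $X$ is
\[
\delta(z):=\dist(z,\Z\setminus X)\in[0,\infty].
\]

\begin{assumption}\label{ass}
Let $s,R>0$ and $0<\kappa\le1$. The probability measure $\mu=f\mathbf 1_X\lambda$, with $X\subseteq\Omega$ compact, has the following properties.
\begin{enumerate}
\item For $x\in X$ and $0<\rho\le\kappa$ there is $z\in\Z$ with $|z-x|\le\rho$ and $\delta(z)\ge\kappa\rho$.
\item For $x\in\Z\setminus X$ and $0<\rho\le\kappa$ there is $z\in\Z$ with $|z-x|\le\rho$ and $\dist(z,X)\ge\kappa\rho$.
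\item We have $0<f\le R$ on $X$, and $g:=1/f$ extends to $\R^n$ with $\|g\|_{\Cs^s}\le R$.
\end{enumerate}
The class of these measures is denoted by $\M(s,R,\kappa)$.
\end{assumption}

\begin{example}
Parts (1) and (2) are the usual two-sided corkscrew condition. A compact Lipschitz domain satisfies them because it has uniform interior and exterior cones. For $\Z=\R^n$ and $\Omega$ a large ball we obtain the Euclidean setting of \cite{BHV}. For $X=\Omega=\Z=S^{n-1}$ both parts are trivial and we obtain the spherical setting, up to the normalization of $\lambda$.
\end{example}

Part (1) shows that $X$ is the support of $\mu$ and is Zariski dense in $\Z$. Hence the moment matrix $\mathbf M=\int\mathbf b\mathbf b^\top d\mu$ of any basis $\mathbf b$ of $V_d$ is invertible. We only need the normalized diagonal of the MCD kernel of \cite[Definition 2 and Lemma 1]{BHV}.

\begin{definition}
Let $\phi_z$ be a mollifier centered at $z$, let $A\in\{X,\Z\}$, and put $\mathbf v=\int_A\phi_z\mathbf b\,d\lambda$. We set
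\begin{equation}\label{eq:G}
G^A(z):=\frac{\mathbf v^\top\mathbf M^{-1}\mathbf v}{\int_A\phi_z^2\,d\lambda}
=\frac1{\int_A\phi_z^2\,d\lambda}\;\max_{0\ne p\in V_d}\frac{\left(\int_A\phi_z\,p\,d\lambda\right)^2}{\int p^2\,d\mu}.
\end{equation}
\end{definition}

The function $G^\Z$ is computed from the moments of degree at most $2d$ alone, whereas $G^X$ also requires $X$. Neither changes when $\phi_z$ is multiplied by a nonzero constant.

In Sections~\ref{sec:kernels}--\ref{sec:upper} we fix an integer $r\ge1$ and let $\mu\in\M(s,R,\kappa)$ with $0<s\le r$. The positive constants $c,C$ may change from line to line and depend only on $\Z,\Omega,r,s,R,\kappa$. The degree $d$ is assumed to exceed a threshold depending on the same data.

\subsection{Construction of the mollifiers}

Our mollifier has two scales. Its energy is concentrated at scale $1/d$, and beyond distance of order $\log d/d$ it can be cut off at negligible cost.

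For odd $a$ let $\sigma_a(t):=T_a(t)/(at)$, where $T_a$ is the Chebyshev polynomial. This is an even polynomial of degree $a-1$. Put $k:=m+r$ and $j:=\lceil k\log d\rceil$. Let $a$ and $b$ be the largest odd integers not exceeding $d/(8k)$ and $d/(8j)$, respectively. With $\Delta:=1+\diam\Omega$, define
\[
q(t):=\sigma_a(t/\Delta)^{2k}\,\sigma_b(t/\Delta)^{2j},\qquad
\eps:=\frac{e\Delta}{b}\asymp\frac{\log d}{d}.
\]
Since $q$ is even, $q_z(y):=q(|y-z|)$ is a nonnegative polynomial in $y$ of degree at most $d/2$. For $z\in\Omega'$ we let $\phi_z$ be the probability density proportional to $q_z\mathbf 1_{\B(z,\eps)}$. We also write
\[
I^A(z):=\int_{A\cap\B(z,\eps)}q_z^2\,d\lambda,\qquad
d\nu_z:=\frac{q_z^2\,\mathbf 1_{X\cap\B(z,\eps)}}{I^X(z)}\,d\lambda\quad(z\in X).
\]

\begin{lemma}[Localization]\label{lem:loc}
The following bounds hold, with constants independent of $s$ and $R$.
\begin{enumerate}
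\item $q(t)\le d^{-2k}$ for $\eps\le|t|\le\Delta$.
\item $I^\Z(z)\ge cd^{-m}$ for $z\in\Omega'$, and $I^X(z)\ge cd^{-m}$ for $z\in X$.
\item $\int|y-z|^t\,d\nu_z(y)\le Cd^{-t}$ for $z\in X$ and $0\le t\le2r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For odd $a$ we have $|T_a(\sin\theta)|=|\sin a\theta|$. Hence $|\sigma_a(0)|=1$ and $|\sigma_a(t)|\le\min\{1,1/(a|t|)\}$ on $[-1,1]$.

(1) In this range $|\sigma_b(t/\Delta)|\le1/e$, so $q(t)\le e^{-2j}\le d^{-2k}$.

(2) We have $q(0)=1$ and $0\le q\le1$ on $[-\Delta,\Delta]$. Bernstein's inequality \eqref{eq:bernstein} gives $q\ge1/2$ on $[0,c/d]$. The first bound now follows from \eqref{eq:volume}. So does the second, because $X\cap\B(z,c/d)$ contains a ball of radius $\kappa c/(2d)$ by Assumption~\ref{ass}(1).

(3) The first factor of $q$ gives $q_z(y)\le C(1+d|y-z|)^{-2k}$. Summing over dyadic shells and using \eqref{eq:volume}, we get
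\[
\int_{\B(z,\eps)}|y-z|^tq_z^2\,d\lambda\le C\sum_{i\ge0}(2^i/d)^{m+t}\,2^{-4ki}\le Cd^{-m-t},
\]
since $4k>m+2r$. Divide by $I^X(z)$.
\end{proof}

For $z\in X$ let $h_z:=g\,q_z\mathbf 1_{\B(z,\eps)}$, and let $\Pi_d$ be the orthogonal projection of $\Lmu$ onto $V_d$. Since $\langle h_z,p\rangle_\Lmu=\int_{X\cap\B(z,\eps)}q_zp\,d\lambda$, we have $\|\Pi_dh_z\|_\Lmu^2=I^X(z)G^X(z)$. Moreover $\|h_z\|_\Lmu^2=I^X(z)\int g\,d\nu_z$. Therefore
\begin{equation}\label{eq:pythagoras}
\int g\,d\nu_z-G^X(z)=\frac{\|h_z-\Pi_dh_z\|_\Lmu^2}{I^X(z)}\ge0 .
\end{equation}

\section{Mollified kernels for locating the interior of the support}\label{sec:location}

The dichotomy of \cite[Theorem 1]{BHV} has a counterpart at the shrinking resolution $\eps$. It yields a finite test, using only moments, which guarantees that a ball lies in $X$.

\begin{definition}
Fix a finite set $\mathcal N\subseteq\Omega'$ such that every point of $\Omega'$ is within distance $\eps$ of $\mathcal N$, and put $K:=3+2/\kappa$. A point $z\in\Omega$ is \emph{certified} if $G^\Z(y)\le d$ for all $y\in\mathcal N\cap\B(z,K\eps)$.
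\end{definition}

\begin{theorem}[Support dichotomy at resolution $\log d/d$]\label{thm:dichotomy}
Let $z\in\Omega'$.
\begin{enumerate}
\item If $\dist(z,X)\ge\eps$, then $G^\Z(z)>d$.
\item If $\delta(z)\ge\eps$, then $G^\Z(z)=G^X(z)\le R$.
\item Every point of depth at least $(K+1)\eps$ is certified, and every certified point has depth at least $2\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Take $p=q_z$ in \eqref{eq:G}. All $y\in X$ satisfy $\eps\le|y-z|\le\Delta$, so Lemma~\ref{lem:loc} gives
\[
G^\Z(z)\ge\frac{I^\Z(z)}{\int q_z^2\,d\mu}\ge cd^{4k-m}>d .
\]

(2) Here $\B(z,\eps)\subseteq X$, so the two functions agree at $z$. The bound follows from \eqref{eq:pythagoras}.

(3) The first claim follows from (2) once $d\ge R$. For the second, let $z\in\Omega$ have $\delta(z)<2\eps$, and pick $y\in\Z\setminus X$ with $|y-z|<2\eps$. Assumption~\ref{ass}(2) provides $y'$ with $|y'-y|\le2\eps/\kappa$ and $\dist(y',X)\ge2\eps$. For large $d$ we have $y'\in\Omega'$, so some $y''\in\mathcal N$ is within $\eps$ of $y'$. Then $|y''-z|<K\eps$, and $G^\Z(y'')>d$ by (1). Thus $z$ is not certified.
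\end{proof}

\section{Quantitative estimates for density recovery up to the boundary}\label{sec:upper}

To estimate $g(x)$ we evaluate the kernel at a few nodes in a small ball of $X$ near $x$, and extrapolate. Let $\mathcal P$ be the space of polynomials on $\R^m$ of degree less than $r$. Fix $\dim\mathcal P$ points $\xi_i\in\R^m$, with $|\xi_i|<1/2$, at which interpolation from $\mathcal P$ is uniquely solvable. Put $K':=(K+1)/\kappa$, and let $H\ge1$ be a constant to be chosen in Lemma~\ref{lem:approx}. We call a pair $(z,\rho)$ \emph{admissible} for $x\in X$ if
\[
H/d\le\rho\le\eps,\qquad\delta(z)\ge\rho,\qquad|x-z|\le K'\rho .
\]
Such a pair determines nodes $z_i:=\psi_z(\rho\xi_i)\in\B(z,\rho)\subseteq X$. We define weights $w_i$ by the square linear system
\begin{equation}\label{eq:weights}
\sum_iw_i\int P(\pi_zy)\,d\nu_{z_i}(y)=P(\pi_zx)\qquad\text{for all }P\in\mathcal P .
\end{equation}
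As in \cite{BHV}, the error has two parts:
\begin{equation}\label{eq:split}
\Big|\sum_iw_iG^X(z_i)-g(x)\Big|\le
\underbrace{\sum_i|w_i|\,\Big|G^X(z_i)-\int g\,d\nu_{z_i}\Big|}_{\text{projection error}}
+\underbrace{\Big|\sum_iw_i\int g\,d\nu_{z_i}-g(x)\Big|}_{\text{approximation error}} .
\end{equation}

\subsection{Approximation error}

\begin{lemma}[Approximation error]\label{lem:approx}
There is $H\ge1$, depending only on $\Z,\Omega,r,\kappa$, such that the following hold.
\begin{enumerate}
\item If $(z,\rho)$ is admissible for $x\in X$, then \eqref{eq:weights} has a unique solution, $\sum_i|w_i|\le C$, and the approximation error in \eqref{eq:split} is at most $C\rho^s$.
\item If $s\le2$ and $\delta(x)\ge\eps$, then $\left|\int g\,d\nu_x-g(x)\right|\le Cd^{-s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $(L_{i'})$ be the Lagrange basis of $\mathcal P$ for the points $\xi_i$, and write \eqref{eq:weights} in the basis $L_{i'}(\cdot/\rho)$. The map $\pi_z$ is $1$-Lipschitz and $\pi_zz_i=\rho\xi_i$. Expanding $L_{i'}$ at $\xi_i$ and using Lemma~\ref{lem:loc}(3), we find
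\[
\Big|\int L_{i'}(\pi_zy/\rho)\,d\nu_{z_i}(y)-L_{i'}(\xi_i)\Big|\le C\sum_{l=1}^{r-1}(\rho d)^{-l}\le\frac CH ,
\]
with $C$ independent of $s$, $R$ and $H$. For $H$ large, the matrix of the system is therefore within $1/2$ of the identity in operator norm. The right-hand sides $L_{i'}(\pi_zx/\rho)$ are bounded because $|\pi_zx|\le K'\rho$. This gives existence, uniqueness and $\sum_i|w_i|\le C$.

Let $P\in\mathcal P$ be the Taylor polynomial of $g\circ\psi_z$ at $0$ of degree $\lceil s\rceil-1$. Then $|g(y)-P(\pi_zy)|\le C|y-z|^s$ on $\B(z,\rho_0/2)$. For large $d$ this ball contains $x$ and the supports of all the $\nu_{z_i}$. By \eqref{eq:weights} and Lemma~\ref{lem:loc}(3), the approximation error is at most
\[
C|x-z|^s+C\sum_i|w_i|\int|y-z|^s\,d\nu_{z_i}(y)\le C(\rho^s+d^{-s})\le C\rho^s .
\]

(2) For $s\le1$ this is immediate from Lemma~\ref{lem:loc}(3). For $1<s\le2$ we have $g(y)=g(x)+\nabla g(x)\cdot(y-x)+O(|y-x|^s)$, so it suffices to show that
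\begin{equation}\label{eq:mean}
\Big|\int(y-x)\,d\nu_x(y)\Big|\le Cd^{-2}.
\end{equation}
Taylor's formula gives $|\psi_x(u)-x|^2=u^\top\Theta(u)u$, with $\Theta$ smooth and symmetric and $\Theta(0)=I$. The substitution $v=\Theta(u)^{1/2}u$ yields a parametrization $y=\chi(v)$ of $\Z$ near $x$ with $|\chi(v)-x|=|v|$. The size of its domain and the bounds on its derivatives are uniform in $x\in\Omega$. Since $\B(x,\eps)\subseteq X$,
\[
I^X(x)\int(y-x)\,d\nu_x(y)=\int_{|v|<\eps}(\chi(v)-x)\,\Jac\chi(v)\,q(|v|)^2\,dv .
\]
The vector $(\chi(v)-x)\Jac\chi(v)$ is a linear function of $v$ plus $O(|v|^2)$. The linear part integrates to zero. The remainder contributes $O(d^{-m-2})$, as in Lemma~\ref{lem:loc}(3). Dividing by $I^X(x)\ge cd^{-m}$ proves \eqref{eq:mean}.
\end{proof}

\subsection{Projection error}

In \cite{BHV} the product of $g$ and the mollifier is approximated by polynomials as a whole, which forces a resolution much coarser than $1/d$. Our mollifier is a polynomial up to a negligible tail, so only $g$ needs to be approximated.

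\begin{lemma}[Projection error]\label{lem:proj}
For every $z\in X$ we have $0\le\int g\,d\nu_z-G^X(z)\le Cd^{-2s}$.
\end{lemma}

\begin{proof}
Let $T$ be the Taylor polynomial in $\R^n$ of $g$ at $z$, of degree $\lceil s\rceil-1\le d/2$. Then $q_zT\in V_d$, and on $X$ we have $|g(y)-T(y)|\le C|y-z|^s$ and $|T|\le C$. By Lemma~\ref{lem:loc},
\begin{align*}
\|h_z-\Pi_dh_z\|_\Lmu^2\le\|h_z-q_zT\|_\Lmu^2
&=\int_{X\cap\B(z,\eps)}(g-T)^2q_z^2f\,d\lambda+\int_{X\setminus\B(z,\eps)}T^2q_z^2\,d\mu\\
&\le CI^X(z)\,d^{-2s}+Cd^{-4k}.
\end{align*}
Insert this in \eqref{eq:pythagoras}, and use $I^X(z)\ge cd^{-m}$ and $4k-m\ge2s$.
\end{proof}

\subsection{Convergence rates}

It remains to choose the pair $(z,\rho)$.

\begin{definition}\label{def:estimators}
For $A\in\{X,\Z\}$ put $\widehat g_d^{\,A}(x):=\sum_iw_iG^A(z_i)$, with the following choices.
\begin{itemize}
\item \emph{Known support, $A=X$.} Take $\rho=H/d$ and any $z$ with $|z-x|\le\rho/\kappa$ and $\delta(z)\ge\rho$.
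\item \emph{Unknown support, $A=\Z$.} If $x$ is certified, take $z=x$ and $\rho=H/d$. Otherwise take $\rho=\eps$ and any certified $z$ with $|z-x|\le K'\eps$. If there is no such $z$, declare that $x\notin X$.
\end{itemize}
\end{definition}

\begin{theorem}[Density recovery up to the boundary]\label{thm:main}
Let $0<s\le r$. There are $C$ and $d_0$, depending only on $\Z,\Omega,r,s,R,\kappa$, such that the following hold for all $\mu\in\M(s,R,\kappa)$ and $d\ge d_0$.
\begin{enumerate}
\item For every $x\in X$ we have $|\widehat g_d^{\,X}(x)-g(x)|\le Cd^{-s}$.
\item The estimator $\widehat g_d^{\,\Z}$ uses only the moments of degree at most $2d$ and the data $\Z,\Omega,r,\kappa$. It satisfies
\[
|\widehat g_d^{\,\Z}(x)-g(x)|\le
\begin{cases}
C\,(\log d/d)^s&\text{for every }x\in X,\\
C\,d^{-s}&\text{if }\delta(x)\ge C\log d/d .
\end{cases}
\]
\item If $s\le2$ and $\delta(x)\ge C\log d/d$, then $|G^\Z(x)-g(x)|\le Cd^{-s}$.
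\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:split} and Lemmas~\ref{lem:approx} and~\ref{lem:proj}, every admissible pair satisfies
\begin{equation}\label{eq:master}
\Big|\sum_iw_iG^X(z_i)-g(x)\Big|\le Cd^{-2s}+C\rho^s\le C\rho^s .
\end{equation}
Note also that $H/d\le\eps$ for large $d$.

(1) The point $z$ exists by Assumption~\ref{ass}(1), and $(z,H/d)$ is admissible. Apply \eqref{eq:master}.

(2) Let $x\in X$. By Assumption~\ref{ass}(1), some point within $K'\eps$ of $x$ has depth at least $(K+1)\eps$. It is certified by Theorem~\ref{thm:dichotomy}(3), so Definition~\ref{def:estimators} does select a pair $(z,\rho)$. The selected $z$ is certified, hence $\delta(z)\ge2\eps$ and the pair is admissible.

Each node has depth at least $2\eps-\rho\ge\eps$. Consequently $G^\Z(z_i)=G^X(z_i)$, and $\nu_{z_i}$ is the probability measure proportional to $\phi_{z_i}^2\lambda$. In particular the weights can be computed without knowing $X$. Now \eqref{eq:master} bounds the error by $C\eps^s$. If $\delta(x)\ge(K+1)\eps$, then $x$ is certified, so $\rho=H/d$ and the bound is $Cd^{-s}$.

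(3) Combine Theorem~\ref{thm:dichotomy}(2), Lemma~\ref{lem:approx}(2) and Lemma~\ref{lem:proj}.
\end{proof}

\begin{remark}
Since $1/R\le g\le R$ on $X$, the reciprocals of these estimators recover $f$ at the same rates. For $\Z=\R^n$ and $s=2$, part (3) replaces the rate $d^{-2\ell/(\ell+1)}$ of \cite[Theorem 4]{BHV} by $d^{-2}$ and removes the Sobolev hypothesis.
\end{remark}

\subsection{Algebraic mollifiers on the sphere}

Let $X=\Z=S:=S^{n-1}$ with $n\ge2$. Every point has infinite depth, so Theorem~\ref{thm:main} gives the rate $d^{-s}$ on all of $S$ for every $s>0$. Since $|y-x|^2=2-2\langle x,y\rangle$, the untruncated function $q_x$ is a nonnegative zonal polynomial, that is, an algebraic mollifier in the sense of \cite{BHV}. The first part of the next result improves \cite[Theorem 5]{BHV} within this class. The second part shows that a single diagonal value cannot be optimal for $s>2$, even with a signed mollifier.

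\begin{theorem}[Sharp rate for a single mollifier]\label{thm:sphere}
Let $x\in S$.
\begin{enumerate}
\item If $s\le2$ and $\phi_x$ is proportional to $q_x$ on all of $S$, then $|G^S(x)-g(x)|\le Cd^{-s}$, uniformly in $x$.
\item Let $\mu_0=c_0\lambda$ and $\mu_1=c_1(1+|y-x|^2)\lambda$ be normalized to have mass one. For every $d\ge1$ and every nonzero $\phi_x\in\mathscr L^2(\lambda)$, at least one of these two measures satisfies $|G^S(x)-g(x)|\ge cd^{-2}$, with $c>0$ depending only on $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) On the sphere \eqref{eq:volume} holds for all $t\le2$. So Lemma~\ref{lem:loc}(2),(3), identity \eqref{eq:pythagoras} and Lemma~\ref{lem:proj} hold, with the same proofs, when $\B(x,\eps)$ is replaced by $S$. Rotational symmetry about $x$ gives $\int(y-x)\,d\nu_x=-\frac x2\int|y-x|^2\,d\nu_x$. This implies \eqref{eq:mean}, and we conclude as before.

(2) By rotation invariance the reproducing kernel of $V_d$ in $\mathscr L^2(\lambda)$ equals $\dim V_d/\lambda(S)$ on the diagonal. Hence $\sup_Sp^2\le Cd^{n-1}\int p^2d\lambda$ for $p\in V_d$. For small $c$, the cap $\B(x,c/d)$ therefore carries at most half of $\int p^2d\lambda$, and so
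\[
\int(1+|y-x|^2)\,p^2\,d\lambda\ge\Big(1+\frac{c^2}{2d^2}\Big)\int p^2\,d\lambda .
\]
Let $t_i$ be the value of $G^S(x)/g(x)=c_iG^S(x)$ for the measure $\mu_i$. By \eqref{eq:G} we have $t_0\ge(1+c^2/(2d^2))\,t_1$. Either $t_1<1/2$ or $t_0-t_1\ge c^2/(4d^2)$. In both cases $\max_i|t_i-1|$ is at least a constant times $d^{-2}$.
\end{proof}

\section{Optimality of the rates}\label{sec:lower}

If two measures share their moments up to degree $2d$, then every estimator based on these moments errs at $x$ by at least $|g_0(x)-g_1(x)|/2$ on one of them. We construct such pairs. In this section $s>0$ is arbitrary and all constants are independent of $d$.

\subsection{Known support}

The first bound is the dimension count familiar from the theory of widths \cite{Pinkus}.

\begin{theorem}[Lower bound for a known support]\label{thm:lower-known}
Let the nonempty compact set $X\subseteq\Omega$ satisfy parts (1) and (2) of Assumption~\ref{ass}. There are $R,c>0$ such that, for all large $d$, two measures in $\M(s,R,\kappa)$ with support $X$ have the same moments up to degree $2d$ and satisfy $|g_0(x)-g_1(x)|\ge cd^{-s}$ at some point $x$ of depth at least $c$.
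\end{theorem}

\begin{proof}
Since $\Z$ has dimension $m$, we have $\dim V_{2d}\le Cd^m$. Fix a ball of $\Z$ on which the depth is bounded away from zero. For a small fixed $\eta>0$, it contains more than $\dim V_{2d}$ points $y_i$ with mutual distances at least $2\eta/d$. Let $\beta$ be smooth and supported in the open unit ball of $\R^n$, with $\beta(0)=1$. By linear algebra there are numbers $t_i$ with $\max_i|t_i|=1$ such that
\[
v(y):=d^{-s}\sum_it_i\,\beta\big(d(y-y_i)/\eta\big)
\]
satisfies $\int_Xvp\,d\lambda=0$ for all $p\in V_{2d}$. The summands have disjoint supports, so $\|v\|_{\Cs^s}\le C$ and $|v|\le Cd^{-s}$. Take $f_0=1/\lambda(X)$, $f_1=f_0+v$, and $x=y_i$ with $|t_i|=1$.
\end{proof}

From now on $m\ge2$ and the support may vary. The idea is to hide a bump of width $h\asymp\log d/d$ and height $h^s$ behind a slight displacement of the boundary. Near the vertex of a double cone contained in the support, polynomials of degree $2d$ look at scale $h$ like polynomials of degree $N\asymp\log d$. A Lipschitz boundary passing through a product of Cantor sets can be displaced so as to imitate all moments of the bump of degree less than $N$. The remaining discrepancy is a high power of $1/d$, and a smooth correction removes it exactly.

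\subsection{Polynomials near the vertex of a double cone}

We write $u=(u',u_m)\in\R^{m-1}\times\R$, denote by $\|\cdot\|_E$ the supremum norm on a set $E$, and put
\[
D:=\{u\in\R^m:|u_i|\le|u_1|\le1\text{ for all }i\},\qquad Q:=[-2,2]^m,\qquad
\mathbb D:=\{\zeta\in\C^m:\max_i|\zeta_i|\le8\}.
\]
The set $D$ is the union of two convex pyramids, and $tD\subseteq D$ for $-1\le t\le1$.

Fix an interior point $x_0$ of $\Omega$ and let $\psi(u):=\psi_{x_0}(\eta u)$. Since $x_0$ is nonsingular, for a small fixed $\eta>0$ the map $\psi$ extends to a holomorphic embedding of an open polydisc containing $\mathbb D$ into the complexification of $\Z$. It maps the real points of that polydisc onto an open subset of $\Z$ contained in $\Omega$. Let $\mathcal F_d:=\{p\circ\psi:p\in V_{2d}\}$. By analyticity, $\|\cdot\|_D$ is a norm on $\mathcal F_d$.

\begin{lemma}[Degree reduction]\label{lem:flat}
There is $C_1\ge1$ such that, for every $d\ge1$ and every $F\in\mathcal F_d$ with $\|F\|_D=1$, the following hold.
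\begin{enumerate}
\item $\|\nabla F\|_D\le C_1d^2$.
\item Let $1\le N\le d$ be an integer, $0<\theta\le1/C_1$ and $h=\theta N/d$. Then some polynomial $P$ of degree less than $N$ satisfies
\[
|F(hv)-P(v)|\le(C_1\theta)^N+e^{-d}\qquad\text{for all }v\in Q .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The set $D$ contains a real cube, so it is not pluripolar. Sadullaev's theorem (Theorem~\ref{thm:sadullaev}) gives $\|F\|_{\mathbb D}\le C^d$. Expand $F=\sum_lF_l$ in homogeneous polynomials. Cauchy's estimate gives $|F_l|\le2^{-l}C^d$ on $\frac12\mathbb D$. Hence, for a fixed large integer $M$, the polynomial $\widetilde F:=\sum_{l\le Md}F_l$ satisfies
\begin{equation}\label{eq:truncate}
|F-\widetilde F|\le e^{-d}\quad\text{on }\tfrac12\mathbb D,\qquad\|\widetilde F\|_D\le2 .
\end{equation}

(1) Apply Markov's inequality \eqref{eq:markov} to $\widetilde F$ on each pyramid, and Cauchy's estimate to $F-\widetilde F$.

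(2) For $v\in D$, the polynomial $t\mapsto\widetilde F(tv)=\sum_{l\le Md}F_l(v)t^l$ is bounded by $2$ on $[-1,1]$. This is where both halves of the cone are needed. By \eqref{eq:growth} it is bounded by $2e^N$ on the circle $|t|=N/(Md)$. Thus $\|F_l\|_D\le2e^N(Md/N)^l$ for $l\le Md$. Since $D$ contains a cube, \eqref{eq:cubes} gives $\|F_l\|_Q\le C^l\|F_l\|_D$. By homogeneity,
\[
|F_l(hv)|\le2e^N(CM\theta)^l,\qquad v\in Q,\quad l\le Md .
\]
Take $C_1\ge4eCM$, so that $CM\theta\le1/2$. The sum of these bounds over $l\ge N$ is at most $4(eCM\theta)^N\le(C_1\theta)^N$. As $h\le1$, we have $hQ\subset\frac12\mathbb D$. By \eqref{eq:truncate}, the polynomial $P(v):=\sum_{l<N}F_l(hv)$ has the required property.
\end{proof}

\begin{lemma}[Smooth correction]\label{lem:correct}
Let $\mathcal L$ be a linear functional on $(\mathcal F_d,\|\cdot\|_D)$. There is a smooth function $\omega$, compactly supported in $\interior D$, such that
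\[
\mathcal L(F)=\int F\omega\,du\quad\text{for all }F\in\mathcal F_d,\qquad
\|\omega\|_{\Cs^s}\le Cd^{2m+2s}\|\mathcal L\| .
\]
\end{lemma}

\begin{proof}
Let $W$ be the set of functionals $F\mapsto\int F\omega\,du$ with $\omega$ smooth, compactly supported in $\interior D$, and $\|\omega\|_{\Cs^s}\le1$. It is a convex symmetric subset of the finite-dimensional dual of $\mathcal F_d$.

Let $\|F\|_D=1$. After a change of sign, $F(u_0)=1$ at some $u_0\in D$. Contract a pyramid containing $u_0$ towards $u_0$ by a factor $cd^{-2}$. By Lemma~\ref{lem:flat}(1), for small $c$ we have $F\ge1/2$ on the contracted pyramid, which lies in $D$ and contains a ball of radius of order $d^{-2}$. A nonnegative bump on this ball, of height a small multiple of $d^{-2s}$, has $\Cs^s$ norm at most one. Therefore, for some $c_*>0$,
\[
\sup_{\mathcal L'\in W}\mathcal L'(F)\ge c_*d^{-2m-2s}\|F\|_D\qquad\text{for all }F\in\mathcal F_d .
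\]
A functional outside $W$ is weakly separated from $W$ by some $F\ne0$, so its norm is at least $c_*d^{-2m-2s}$. Thus $W$ contains every functional of smaller norm, and the lemma follows by scaling.
\end{proof}

\subsection{Lipschitz graphs with prescribed moments}

The next proof uses discrete forms of two standard facts: a Cantor set with constant ratio has positive capacity, and the product of two thin Cantor sets lies on a Lipschitz graph.

\begin{lemma}[Prescribed moments]\label{lem:graph}
There is $C_2>1$, depending only on $m$, with the following property. Let $N=2^J$ with $J\ge1$, and let $\varphi:Q\to\R$ satisfy $\int_Q|\varphi|\le C_2^{-N}$. Then there are $6$-Lipschitz functions $\gamma_0,\gamma_1:\R^{m-1}\to[\frac78,\frac{11}8]$, which agree outside $[-\frac78,\frac78]^{m-1}$ and differ everywhere by at most $2^{-N}$, such that
\begin{equation}\label{eq:graph}
\int_{\R^{m-1}}\int_{\gamma_0(v')}^{\gamma_1(v')}P(v)\,dv_m\,dv'=\int_QP\varphi\,dv
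\end{equation}
for every polynomial $P$ of degree less than $N$.
\end{lemma}

\begin{proof}
\emph{Step 1: Interpolation on a Cantor grid.} Let $E\subset[0,\frac14]$ consist of the $N$ numbers $\sum_{i=1}^Je_i5^{-i}$ with $e_i\in\{0,1\}$. Given $\alpha\in E$, exactly $2^{J-i}$ elements of $E$ first differ from it at the $i$th digit, and they are at distance at least $5^{-i-1}$ from it. Since $\sum_{i\ge1}(i+1)2^{-i}=3$,
\begin{equation}\label{eq:product}
\prod_{\tilde\alpha\in E\setminus\{\alpha\}}|\alpha-\tilde\alpha|\ge5^{-3N}.
\end{equation}
Consider the affine bijection
\[
\Lambda(\alpha_1,\dots,\alpha_m):=(\alpha_1+2\alpha_m,\ \alpha_2,\dots,\alpha_{m-1},\ 1+\alpha_m)
\]
and the set $Y:=\Lambda(E^m)\subset[0,\frac34]^{m-1}\times[1,\frac54]$. For $y\in Y$, let $L_y$ be the tensor-product Lagrange polynomial of the grid $E^m$ at the node $\Lambda^{-1}y$, composed with $\Lambda^{-1}$. Every polynomial $P$ of degree less than $N$ equals $\sum_yP(y)L_y$. By \eqref{eq:product} there is $C_3=C_3(m)$ with
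\begin{equation}\label{eq:lagrange}
\|L_y\|_Q+\|\nabla L_y\|_Q\le C_3^N .
\end{equation}

\emph{Step 2: The grid lies on a Lipschitz graph.} Let $y=\Lambda\alpha$ and $\tilde y=\Lambda\tilde\alpha$ be distinct points of $Y$. The base $5$ digits of $y_1=\alpha_1+2\alpha_m$ lie in $\{0,1,2,3\}$, and each of them determines the corresponding digits of $\alpha_1$ and $\alpha_m$. If $y_1$ and $\tilde y_1$ first differ at the $i$th digit, then
\[
|y_1-\tilde y_1|\ge5^{-i}-3\sum_{l>i}5^{-l}=\tfrac14\,5^{-i},\qquad
|y_m-\tilde y_m|\le\sum_{l\ge i}5^{-l}=\tfrac54\,5^{-i}.
\]
If $y_1=\tilde y_1$, then $y_m=\tilde y_m$, and one of the other coordinates differs by at least $5^{-J}$. So on $Y$ the coordinate $y_m$ is a $5$-Lipschitz function of $y_1$, and the projections $y'$ are at mutual distances at least $5^{-J}/4$. Interpolate linearly in $v_1$ and extend by constants. This gives a $5$-Lipschitz function $\gamma_0:\R^{m-1}\to[1,\frac54]$ whose graph contains $Y$.

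\emph{Step 3: Displacing the graph.} Choose $C_4=C_4(m)\ge2$ so large that $\tau:=C_4^{-N}$ satisfies $\tau\le5^{-J}/8$ and $7\tau N^mC_3^N\le1/2$ for all $J\ge1$. For $t\in[-1,1]^Y$ put
\[
\gamma^t(v'):=\gamma_0(v')+\sum_{y\in Y}t_y\,(\tau-|v'-y'|)_+ .
\]
The added tents do not overlap. Hence $\gamma^t$ has all the properties required of $\gamma_1$, except possibly \eqref{eq:graph}. Each tent has integral $c_m\tau^m$, where $c_m>0$ depends only on $m$. Define a continuous map $\Phi:[-1,1]^Y\to\R^Y$ and a vector $t^*\in\R^Y$ by
\[
\Phi_y(t):=\frac1{c_m\tau^m}\int_{\R^{m-1}}\int_{\gamma_0(v')}^{\gamma^t(v')}L_y\,dv_m\,dv',\qquad
t^*_y:=\frac1{c_m\tau^m}\int_QL_y\varphi\,dv .
\]
Above the base of the tent at $\tilde y'$, the region between the two graphs has signed volume $c_m\tau^mt_{\tilde y}$. It lies in $Q$, within distance $7\tau$ of $\tilde y$. Replace $L_y$ on each such region by its value $L_y(\tilde y)$, which is $1$ if $\tilde y=y$ and $0$ otherwise. By \eqref{eq:lagrange},
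\[
|\Phi_y(t)-t_y|\le7\tau N^mC_3^N\le\tfrac12 .
\]
Also $|t^*_y|\le c_m^{-1}(C_4^mC_3/C_2)^N\le\frac12$ if $C_2$ is large. Thus $t\mapsto t-\Phi(t)+t^*$ maps the cube $[-1,1]^Y$ into itself. Brouwer's fixed point theorem gives $t$ with $\Phi(t)=t^*$. With $\gamma_1:=\gamma^t$, identity \eqref{eq:graph} holds for every $L_y$, and hence for every $P$ of degree less than $N$.
\end{proof}

\subsection{Unknown support}

\begin{theorem}[Exact rate for an unknown support]\label{thm:lower-unknown}
Let $m\ge2$ and $s>0$. There are $R_0,\kappa_0,c>0$ such that for all large $d$ there exist $\mu_0,\mu_1\in\M(s,R_0,\kappa_0)$ and a point $x$ with the following properties.
\begin{enumerate}
\item The supports $X_0$ and $X_1$ are Lipschitz domains, with constants independent of $d$.
\item The measures $\mu_0$ and $\mu_1$ have the same moments up to degree $2d$.
\item The point $x$ has depth at least $c\log d/d$ in both supports, and $|g_0(x)-g_1(x)|\ge c(\log d/d)^s$.
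\end{enumerate}
Consequently, for all $R\ge R_0$ and $0<\kappa\le\kappa_0$, as $d\to\infty$,
\begin{equation}\label{eq:minimax}
\inf_{\widehat g}\ \sup_{\mu\in\M(s,R,\kappa)}\ \sup_{x\in X}|\widehat g(x)-g(x)|\asymp\Big(\frac{\log d}d\Big)^s ,
\end{equation}
where $\widehat g$ ranges over all functions of $x$ and of the moments of degree at most $2d$.
\end{theorem}

\begin{proof}
\emph{Step 1: Parameters.} Let $N$ be the largest power of two with $C_2^N\le d^{s/2}$. Then
\[
c'\log d\le N\le2c'\log d,\qquad c':=\frac s{4\log C_2}.
\]
Put $\Gamma:=2m+3s+1$. Fix $\theta\in(0,1/C_1)$, independent of $d$, so small that $(C_1\theta)^{c'}\le e^{-\Gamma}$. Then
\[
(C_1\theta)^N\le d^{-\Gamma},\qquad h:=\frac{\theta N}d\asymp\frac{\log d}d .
\]
Let $v_*:=(\frac12,0,\dots,0)\in\interior D$. Fix a smooth function $\beta$, compactly supported in $\interior D$, with $0\le\beta\le1$ and $\beta(v_*)=1$. For large $d$, the function $\varphi:=h^s\beta$ satisfies $\int|\varphi|\le2^mh^s\le d^{-s/2}\le C_2^{-N}$. Let $\gamma_0$ and $\gamma_1$ be given by Lemma~\ref{lem:graph}.

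\medskip\noindent
\emph{Step 2: The supports.} For $i=0,1$ define
\[
U_i:=\big\{u\in Q:\ u_m\le\max\{|u_1|,\,h\gamma_i(u'/h)\}\big\},\qquad X_i:=\psi(U_i).
\]
Each $U_i$ is the region between the bottom face $u_m=-2$ of $Q$ and the graph of a $6$-Lipschitz function with values in $[0,2]$. It is therefore a Lipschitz domain with constants independent of $d$, and so is its image $X_i\subseteq\Omega$ under the fixed diffeomorphism $\psi$. This proves (1), and it gives parts (1) and (2) of Assumption~\ref{ass} for a fixed $\kappa_0$.

Both sets $U_i$ contain $D$. Since $\gamma_i\ge\frac78$, they also contain the ball of radius $h/2$ about $hv_*$. Hence $x:=\psi(hv_*)$ has depth at least $ch$ in $X_0$ and in $X_1$.

\medskip\noindent
\emph{Step 3: Matching the moments.} For $F\in\mathcal F_d$ let
\[
\mathcal L(F):=\int_{U_1}F\,du-\int_{U_0}F\,du-\int F(u)\,\varphi(u/h)\,du .
\]
Wherever $\gamma_0(v')\ne\gamma_1(v')$ we have $|v_1|\le\frac78\le\gamma_i(v')$, so at $u'=hv'$ the maximum defining $U_i$ equals $h\gamma_i(v')$. The substitution $u=hv$ therefore gives
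\[
\mathcal L(F)=h^m\left(\int_{\R^{m-1}}\int_{\gamma_0(v')}^{\gamma_1(v')}F(hv)\,dv_m\,dv'-\int_QF(hv)\,\varphi(v)\,dv\right).
\]
The bracket is the integral of $F(hv)$ against a signed measure on $Q$ of total variation at most $2\cdot4^m$. By \eqref{eq:graph}, this measure annihilates the polynomials of degree less than $N$. Lemma~\ref{lem:flat}(2) yields $\|\mathcal L\|\le Cd^{-\Gamma}$. By Lemma~\ref{lem:correct}, $\mathcal L$ is represented by a smooth function $\omega$ supported in $D$, with $\|\omega\|_{\Cs^s}\le Cd^{-s-1}$. Put
\[
\varrho_0(u):=1+h^s\beta(u/h)+\omega(u),\qquad\varrho_1(u):=1 .
\]
Both perturbations in $\varrho_0$ are supported in $D\subseteq U_0$. The definition of $\mathcal L$ now gives
\[
\int_{U_0}F\varrho_0\,du=\int_{U_1}F\varrho_1\,du\qquad\text{for all }F\in\mathcal F_d .
\]
For large $d$ we have $\frac12\le\varrho_0\le2$. Let $\mu_i$ be the image under $\psi$ of $\varrho_i\mathbf 1_{U_i}\,du/\vol(U_1)$. These are probability measures, as one sees by taking $F=1$, and they satisfy (2).

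\medskip\noindent
\emph{Step 4: The densities.} The reciprocal densities satisfy $g_i\circ\psi=\vol(U_1)\Jac\psi/\varrho_i$. Here $\Jac\psi$ is a fixed positive smooth function, $4^m/2\le\vol(U_1)\le4^m$, and the $\Cs^s$ norm of $h^s\beta(\cdot/h)$ is bounded independently of $h\le1$. Multiply this expression by a fixed smooth cutoff equal to $1$ on $Q$, and compose it with the affine left inverse $\pi_{x_0}/\eta$ of $\psi$. This extends $g_i$ to $\R^n$ with bounded $\Cs^s$ norm. As $g_i$ is also bounded away from zero on $X_i$, Assumption~\ref{ass}(3) holds for a fixed $R_0$. Finally,
\[
\varrho_0(hv_*)-\varrho_1(hv_*)=h^s+O(d^{-s-1}),
\]
so $|g_0(x)-g_1(x)|\ge ch^s$. This proves (3).

The class $\M(s,R,\kappa)$ grows when $R$ increases or $\kappa$ decreases. Hence (2) and (3) give the lower bound in \eqref{eq:minimax}. The upper bound is Theorem~\ref{thm:main}(2) with $r=\lceil s\rceil$.
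\end{proof}

\begin{remark}
The width of the boundary layer in Theorem~\ref{thm:main}(2) is also of the right order. Over the points of depth at least $t\log d/d$, the minimax error has order $(\log d/d)^s$ when the constant $t$ is small, and order $d^{-s}$ when $t$ is large. Moreover, the supports $X_0$ and $X_1$ are at Hausdorff distance at most $Ch2^{-N}\le d^{-1-c}$. Knowing the support to this accuracy does not remove the logarithm.
\end{remark}

\begin{remark}
The construction uses a reentrant corner and a rough boundary. We make no claim about the optimal rate when the unknown support is assumed smooth or convex, or when $m=1$. Singular points of $\Z$ and errors in the moments are not treated here.
\end{remark}

\appendix

\section{Polynomial inequalities}\label{sec:app}

Let $P$ be a univariate polynomial of degree at most $l$ with $|P|\le1$ on $[-1,1]$. Two classical inequalities of Bernstein (see \cite[Chapter 4]{DL}) give
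\begin{align}
|P'(t)|&\le\frac l{\sqrt{1-t^2}},&&-1<t<1,\label{eq:bernstein}\\
|P(t)|&\le\big(|t|+\sqrt{1+|t|^2}\big)^l\le e^{l|t|},&&t\in\C.\label{eq:growth}
\end{align}
The second is the bound for $P$ inside the ellipse with foci $\pm1$ and minor semiaxis $|t|$. Apply it in one variable at a time. For any two cubes $Q_1,Q_2\subset\R^m$ with sides parallel to the axes, we obtain a constant $C$ such that every polynomial $P$ on $\R^m$ of degree at most $l$ satisfies
\begin{equation}\label{eq:cubes}
\|P\|_{Q_2}\le C^l\|P\|_{Q_1}.
\end{equation}
For a compact convex set $E\subset\R^m$ with nonempty interior, the multivariate Markov inequality \cite{Wilhelmsen} states that the same polynomials satisfy
\begin{equation}\label{eq:markov}
\|\nabla P\|_E\le C_E\,l^2\,\|P\|_E .
\end{equation}

On a variety, the role of \eqref{eq:cubes} is played by the local boundedness of the extremal function, proved by Sadullaev \cite{Sadullaev}. We use it in the following form.

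\begin{theorem}[Sadullaev]\label{thm:sadullaev}
Let $\mathcal A\subset\C^n$ be a connected complex submanifold, not necessarily closed, contained in an algebraic set of the same dimension. Let $E,E'\subset\mathcal A$ be compact, with $E$ not pluripolar in $\mathcal A$. Then there is $C$ such that $\|p\|_{E'}\le C^{\deg p}\|p\|_E$ for every polynomial $p$ on $\C^n$.
\end{theorem}

\end{document}
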